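# Second-Order Criticality under Bound Constraints Costs Θ(n²ε⁻³) Function Values When n ≳ log²(1/ε)

Claude

*Autonomous unpublished manuscript*

We determine how many function values are needed to find an approximate second-order critical point of a function of $n$ nonnegative variables. The Hessian is 1-Lipschitz and the initial optimality gap is at most 1. A point is accepted if, for some radius $\Delta\le\varepsilon$, no feasible step of length at most $\Delta$ decreases the quadratic Taylor model by more than $\varepsilon\Delta^2$. For small $\varepsilon$ and $n\ge C\log^2(1/\varepsilon)$, we prove that every algorithm needs $\Omega(n^2\varepsilon^{-3})$ evaluations in the worst case. This holds with randomization, exact values, infeasible sample points, and unlimited computation. A trust region method that rebuilds a full quadratic model at every iteration and minimizes it globally attains the bound. In the same range, the optimal number of gradient evaluations is $\Theta(n\varepsilon^{-3})$. Without bounds, known methods need only $\widetilde O(n\varepsilon^{-3})$ values on the functions we construct.

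## 1. Introduction

When an objective function comes from an expensive simulation, the cost of optimizing it is essentially the number of evaluations. Bounds on the variables require no evaluations and are usually regarded as harmless. We study their true cost for the simplest bound constrained problem,

$$\min f(x)\tag{1a}$$
$$\text{subject to } x\in X,\tag{1b}$$

where $X=\{x\in\mathbb R^n\mid x\ge0\}$ and the derivatives of $f$ exist but are not supplied.

Gao, Cao, and Yang [1] treat bound constrained problems with Lipschitz Hessians by a filter trust region method. Their analysis uses fully linear models and concerns first-order critical points. The other option in the framework they use [2] is a fully quadratic model, which can also detect saddle points but takes about $n^2/2$ samples. We ask whether that price can be avoided by reusing samples, working in random subspaces, or any other device. In the setting described in the abstract, it cannot.

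*1.1. Derivative-Free Trust Region Methods.* First-order evaluation bounds for bound and convex constraints are given in [3–5]. Finite differences give $O(n\varepsilon^{-2})$, and Xia and Yuan [6] prove a matching unconstrained lower bound in high dimension.

For unconstrained second-order points, standard model-based methods have the bound $O(n^5\varepsilon^{-3})$; see [7]. Randomized methods do much better. If $\|\nabla^2f\|\le L$, then $\widetilde O(L^{1/2}\varepsilon^{-7/2})$ gradients [8], or $\widetilde O(nL^{1/2}\varepsilon^{-7/2})$ values [9], suffice to reach

$$\|\nabla f(x)\|\le\varepsilon^2/2,\qquad \nabla^2f(x)\succeq-\varepsilon I.\tag{2}$$

These rates, and our results, use the following normalization.

*Assumption (A1).* The function $f$ is twice continuously differentiable on $\mathbb R^n$, its Hessian is Lipschitz continuous with constant 1, and $f(0)-\inf_{\mathbb R^n}f\le1$.

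*1.2. Second-Order Criticality for Bound Constrained Optimization.* We use the measure of Cartis, Gould, and Toint [10, 11],

$$\phi_f(x,\Delta)=\max\Big\{-\nabla f(x)^Tp-\tfrac12p^T\nabla^2f(x)p\ \Big|\ x+p\ge0,\ \|p\|\le\Delta\Big\}.\tag{3}$$

**Definition 1.** A point $x\in X$ is *$\varepsilon$-critical* if $\phi_f(x,\Delta)\le\varepsilon\Delta^2$ for some $\Delta\in(0,\varepsilon]$.

*Remark 2.* For $\Delta\le\varepsilon$ the Taylor remainder is at most $\varepsilon\Delta^2/6$, so Definition 1 describes an approximate local minimizer of $f$ itself. Condition (2) implies the required inequality with $\Delta=\varepsilon$.

When whole Hessians are evaluated, the complexity for this measure is of order $\varepsilon^{-3}$ with or without inexpensive constraints [11]. At a degenerate bound, checking the condition amounts to a copositivity problem, which is computationally hard [12]; see also [13]. Xie and Wright [14] therefore use a weaker condition, and their number of Hessian-vector products grows only logarithmically with $n$. Computational hardness, however, says nothing about the number of evaluations.

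*1.3. Lower Bound Techniques.* Carmon et al. [15] use flat regions to conceal the later stages of a hard function, and we borrow this device. Constraints are known to prevent first-order acceleration under higher-order smoothness [16]. Random matrices give query lower bounds for eigenvectors [17] and for derivative-free convex quadratic minimization [18].

Our basic obstacle is a sparse spike below the spectral threshold, a regime known to defeat message passing and general first-order methods [19, 20]. We analyze arbitrary adaptive measurements of it using Chatterjee's concentration method and conditional centering [21, 22]. We then repeat the obstacle by a doubling construction, in the spirit of Klee and Minty [23]. Under (A1) and Definition 1, the main results are as follows.

(i) A deterministic trust region method with globally solved subproblems finds an $\varepsilon$-critical point with $O(n^2\varepsilon^{-3})$ feasible evaluations (Theorem 5).

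(ii) For small $\varepsilon$ and $n\ge C\log^2(1/\varepsilon)$, every randomized algorithm needs $\Omega(n^2\varepsilon^{-3})$ values, or $\Omega(n\varepsilon^{-3})$ gradients and Hessian-vector products (Theorem 7). To our knowledge, no earlier lower bound for this problem has the factor $n^2$.

(iii) The hard functions have $L=O(\varepsilon)$, so without bounds the method of [9] needs $\widetilde O(n\varepsilon^{-3})$ values on them. The bounds thus cost a factor $n$, up to logarithms.

Section 2 presents the algorithm. Section 3 proves the lower bound, and Section 4 concludes.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of matrices and multilinear forms. We write $\mathbf 1$ for the vector of ones, $e_i$ for a coordinate vector, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\operatorname{avg}_l$ for $\frac1m\sum_{l=1}^m$. The letters $c,C$ denote positive constants that may change from line to line, and $\widetilde O$ hides powers of $\log(n/\varepsilon)$.

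## 2. The Derivative-Free Trust Region Algorithm with Quadratic Models

The upper bound combines a trust region argument as in [10] with finite difference models as in [24]. Let $\sigma=\varepsilon/(20n)$ and, for $x\in X$, define

$$H_{ij}=\frac{f(x+\sigma e_i+\sigma e_j)-f(x+\sigma e_i)-f(x+\sigma e_j)+f(x)}{\sigma^2},\qquad g_i=\frac{f(x+\sigma e_i)-f(x)}{\sigma}-\frac\sigma2H_{ii}.\tag{4}$$

These formulas use $(n+1)(n+2)/2$ feasible points.

**Lemma 3.** *Suppose that (A1) holds. For $\|p\|\le\varepsilon$, the model $g^Tp+\frac12p^THp$ differs from $\nabla f(x)^Tp+\frac12p^T\nabla^2f(x)p$ by at most $\varepsilon^3/10$.*

*Proof.* The entry $H_{ij}$ is the mean of $\partial_i\partial_jf(x+se_i+te_j)$ over $(s,t)\in[0,\sigma]^2$, so its error is at most $2\sigma$. By Taylor's theorem, the error in $g_i$ is at most $\sigma^2/6+\sigma^2\le2\sigma^2$. The total error is at most $2\sqrt n\sigma^2\varepsilon+n\sigma\varepsilon^2\le\varepsilon^3/10$. □

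**Algorithm 4** (a trust region method with fresh quadratic models).

*Initialization Step.* Set $x=0$.

*Step 1.* Compute $g$ and $H$ at $x$ by (4).

*Step 2.* Let $p$ globally minimize $g^Tp+\frac12p^THp$ subject to $x+p\ge0$ and $\|p\|\le\varepsilon$. Let Pred be the negative of the minimum.

*Step 3.* If $\mathrm{Pred}\le\varepsilon^3/2$, return $x$. Otherwise replace $x$ by $x+p$ and go to Step 1.

**Theorem 5.** *Suppose that (A1) holds. Algorithm 4 returns an $\varepsilon$-critical point after at most $(5\varepsilon^{-3}+1)(n+1)(n+2)/2$ evaluations.*

*Proof.* At termination, Lemma 3 gives $\phi_f(x,\varepsilon)\le\varepsilon^3$. Every other iteration decreases $f$ by at least $(\frac12-\frac1{10}-\frac16)\varepsilon^3\ge\varepsilon^3/5$. □

*Remark 6.* If gradients are available, those at $x$ and $x+\sigma e_i$ give a model of the same accuracy. The algorithm then uses $O(n\varepsilon^{-3})$ gradients.

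## 3. Lower Bound for Second-Order Critical Points

We allow more than function values. A *scalar query* specifies any $x\in\mathbb R^n$ and any linear combination of $f(x)$ and the first and second partial derivatives of $f$ at $x$. It returns that one number exactly. An algorithm chooses its queries and its output as measurable functions of a random seed and the earlier answers.

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$ and $n\ge C\log^2(1/\varepsilon)$. There is a distribution on $C^\infty$ functions that satisfy (A1), have bounded level sets, and obey $\|\nabla^2f\|\le C\varepsilon$, such that every randomized algorithm making at most*

$$c\,n^2\varepsilon^{-3}\tag{5}$$

*scalar queries returns an $\varepsilon$-critical point with probability at most $1/10$.*

A value together with a gradient, or a Hessian-vector product, amounts to at most $2n$ scalar queries. Hence $\Omega(n\varepsilon^{-3})$ such calls are necessary.

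The proof rests on Lemmas 8–15. We first hide a nonnegative direction in a matrix. We then turn that matrix into a saddle point that takes order $n^2$ queries to leave. Finally, we force the algorithm through order $\varepsilon^{-3}$ independent saddle points in the same variables.

### 3.1. Hiding a Nonnegative Direction

The first lemma is an application of the method of [21].

**Lemma 8.** *Let $\xi\in\{0,1\}^m$ have law proportional to $\exp(a^T\xi+\frac12\xi^TJ\xi)$, where $J$ is symmetric with zero diagonal and $\|J\|\le b$. Put $\pi_l=\mathbb E[\xi_l\mid \xi_i,\ i\ne l]$, $\zeta=\xi-\pi$, and $K=1+b+b^2$. If $0\preceq P\preceq I$ and $s>0$, then*

$$\mathbb P\big(\zeta^TP\zeta>K(\operatorname{tr}P+2s)\big)\le e^{-s}.$$

*Proof.* Fix $w\in\mathbb R^m$ and let $S=w^T\zeta$. Let $D_l$ denote the change in a function of $\xi$ when $\xi_l$ goes from 0 to 1. Each $\pi_i$ is the logistic function of $a_i+(J\xi)_i$. Taylor expansion at $\xi$ gives

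$$D_l\pi_i=\pi_i(1-\pi_i)J_{il}+\Gamma_{il},\qquad|\Gamma_{il}|\le J_{il}^2.$$

The absolute row and column sums of $\Gamma$ are at most $b^2$, so $\|\Gamma\|\le b^2$. Since $D_lS=w_l-\sum_iw_iD_l\pi_i$, the vector $(D_lS)_l$ has norm at most $K\|w\|$.

Condition on all coordinates except $\xi_l$ and use $|e^x-e^y|\le\frac12|x-y|(e^x+e^y)$. For $t\ge0$ this gives

$$\big|\mathbb E[\zeta_le^{tS}]\big|=\big|\mathbb E[\pi_l(1-\pi_l)D_le^{tS}]\big|\le\tfrac t2\,\mathbb E\big[|D_lS|e^{tS}\big].$$

Multiplying by $|w_l|$ and summing, we get $\frac{d}{dt}\mathbb Ee^{tS}\le\frac t2K\|w\|^2\,\mathbb Ee^{tS}$. Thus $\mathbb Ee^{w^T\zeta}\le e^{K\|w\|^2/4}$.

Now take $w=K^{-1/2}P^{1/2}g$, where $g$ is an independent standard normal vector. Then

$$\mathbb Ee^{\zeta^TP\zeta/(2K)}\le\mathbb Ee^{g^TPg/4}=\det(I-P/2)^{-1/2}\le e^{\operatorname{tr}P/2}.$$

Markov's inequality completes the proof. □

**Lemma 9.** *Let $(\mathcal G_t)$ be a filtration. Let $g_t$ be standard normal, $\mathcal G_t$-measurable, and independent of $\mathcal G_{t-1}$, and let $a_t\in\mathbb R^m$ be $\mathcal G_{t-1}$-measurable. Put*

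$$v(t)=\sum_{s\le t}a_sg_s,\qquad M(t)=\sum_{s\le t}a_sa_s^T,\tag{6}$$

*and suppose that $M(T)\preceq bI$ with $b\ge1$. For $\nu>0$, with probability at least $1-26b^4/(\nu^2m)$, at all times $t\le T$,*

$$\operatorname{avg}_lv_l^2\le\operatorname{avg}_lM_{ll}+\nu,\qquad\operatorname{avg}_lv_l^4\le30\operatorname{avg}_lM_{ll}^2+2\nu.\tag{7}$$

*Proof.* Let $Z=v(T)+(bI-M(T))^{1/2}g$, where $g$ is an independent standard normal vector. Backward induction shows that, given $\mathcal G_t$, the vector $Z$ is normal with mean $v(t)$ and covariance $bI-M(t)$. In particular, its coordinates are unconditionally independent $N(0,b)$ variables. Moreover,

$$\mathbb E[Z_l^2-b\mid\mathcal G_t]=v_l^2-M_{ll},$$
$$\mathbb E[Z_l^4-6bZ_l^2+3b^2\mid\mathcal G_t]=v_l^4-6M_{ll}v_l^2+3M_{ll}^2\ \ge\ \tfrac12v_l^4-15M_{ll}^2.$$

The averages over $l$ of these conditional expectations are centered martingales. Their variances are at most $2b^2/m$ and $24b^4/m$. Doob's maximal inequality gives (7). □

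Let $\xi,\xi'\in\{0,1\}^m$ have independent Bernoulli($\rho$) entries, and let $G$ be an independent $m\times m$ matrix of standard normal entries. Define

$$u=\frac{\xi-\rho\mathbf 1}{\sqrt{\rho m}},\qquad u'=\frac{\xi'-\rho\mathbf 1}{\sqrt{\rho m}},\qquad W=uu'^T+\frac8{\sqrt m}G.\tag{8}$$

**Lemma 10.** *For every $\rho\in(0,1/2]$ and $\theta>0$ there is $\nu\in(0,1)$ with the following property. Suppose that an algorithm makes $T_0=\lfloor\nu m^2\rfloor$ adaptive measurements $\langle A_t,W\rangle$ and names vectors $y_t,y_t'$ after $t$ of them. With probability tending to 1 as $m\to\infty$, uniformly over algorithms,*

$$|u^Ty_t|\le\theta\|y_t\|\quad\text{and}\quad|u'^Ty_t'|\le\theta\|y_t'\|\qquad\text{for all }0\le t\le T_0.$$

*Proof.* Constants in this proof depend only on $\rho$, and we assume $m\ge1/\nu$. Fix the seed. By Gram–Schmidt, replacing redundant measurements by new ones, we may assume that the $A_t$ are orthonormal. The rescaled answers are

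$$Y_t=\frac{\sqrt m}8\langle A_t,W\rangle=a_t^T(\xi-\rho\mathbf 1)+g_t,\qquad a_t=\frac{A_tu'}{8\sqrt\rho},\qquad g_t=\langle A_t,G\rangle.$$

Let $\mathcal G_t$ be generated by $\xi,\xi',g_1,\dots,g_t$. The matrix $A_t$ is $\mathcal G_{t-1}$-measurable and orthogonal to its predecessors, so $g_t$ is standard normal and independent of $\mathcal G_{t-1}$. Define $v,M$ by (6). For a unit vector $w$, Bessel's inequality gives

$$w^TMw=\frac1{64\rho}\sum_{s\le t}\langle A_s,wu'^T\rangle^2\le\frac{\|u'\|^2}{64\rho}\le b:=\rho^{-2}.$$

Given $\xi'$ and $Y_1,\dots,Y_t$, the vectors $a_s$ with $s\le t$ are fixed. By Bayes' formula, $\xi$ then has a law as in Lemma 8, with $J=\operatorname{diag}M-M$ and $\|J\|\le b$. Let $\pi(t),\zeta(t)$ be the corresponding vectors. Comparing the likelihoods of $\xi_l=1$ and $\xi_l=0$ gives

$$\log\frac{\pi_l}{1-\pi_l}=\log\frac\rho{1-\rho}+\Lambda_l,\qquad\Lambda_l=v_l+(\xi_l-\tfrac12)M_{ll}.\tag{9}$$

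We measure what has been learned about $\xi$ by

$$q(t)=\frac{\|\pi(t)-\rho\mathbf 1\|^2}{\rho m}.$$

Define $\pi',\zeta',q'$ symmetrically, by exchanging $\xi$ with $\xi'$ and transposing the $A_t$.

We first bound $q$ in terms of $M$. If $|\Lambda_l|\le1$, then (9) gives $|\pi_l-\rho|\le e\rho|\Lambda_l|$. Hence $(\pi_l-\rho)^2\le8\rho^2\Lambda_l^2+\Lambda_l^4$ in all cases. Also $\Lambda_l^2\le2v_l^2+M_{ll}^2/2$ and $\Lambda_l^4\le8v_l^4+b^2M_{ll}^2/2$. On the event (7), therefore,

$$q(t)\le16\rho\operatorname{avg}_lM_{ll}(t)+C\operatorname{avg}_lM_{ll}(t)^2+C\nu.\tag{10}$$

Next we bound $M$ in terms of $q'$. Put $P_l=\sum_{s\le t}A_s^Te_le_l^TA_s$. Bessel's inequality gives $0\preceq P_l\preceq I$. Since $u'=(\pi'-\rho\mathbf 1+\zeta')/\sqrt{\rho m}$,

$$M_{ll}=\frac{u'^TP_lu'}{64\rho}\le\frac{q'}{32\rho}+\delta_l,\qquad\delta_l=\frac{\zeta'^TP_l\zeta'}{32\rho^2m}.$$

The matrix $\operatorname{avg}_lP_l$ is determined by the answers and has trace $t/m\le\nu m$. Apply Lemma 8 to it with $s=\nu m$, conditionally on $\xi,Y_1,\dots,Y_t$. Except with probability $e^{-\nu m}$, we get $\operatorname{avg}_l\delta_l\le C\nu$. Since $M_{ll}\le b$, we may replace $\delta_l$ by $\min\{\delta_l,b\}$, whose square is at most $b\delta_l$. Thus

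$$\operatorname{avg}_lM_{ll}(t)\le\frac{q'(t)}{32\rho}+C\nu,\qquad\operatorname{avg}_lM_{ll}(t)^2\le Cq'(t)^2+C\nu.\tag{11}$$

One further measurement increases these two averages by at most $b/m$ and $2b^2/m$. Combining (10) at time $t+1$ with (11) gives

$$q(t+1)\le\tfrac12q'(t)+C_0\big(q'(t)^2+\nu\big)$$

for a constant $C_0$. The same holds with $q$ and $q'$ exchanged. We have $q(0)=q'(0)=0$. If $16C_0^2\nu\le1$, induction yields $q(t),q'(t)\le4C_0\nu$ for all $t\le T_0$.

Finally, apply Lemma 8 with $s=\nu m$ to the orthogonal projector onto the span of $y_t$. Except with probability $e^{-\nu m}$,

$$|u^Ty_t|\le\sqrt{q(t)}\,\|y_t\|+\frac{|\zeta(t)^Ty_t|}{\sqrt{\rho m}}\le C\sqrt\nu\,\|y_t\|,$$

and likewise for $y_t'$. Choose $\nu$ so small that also $C\sqrt\nu\le\theta$. The total failure probability is at most $52b^4/(\nu^2m)+4(T_0+1)e^{-\nu m}$, which tends to zero. □

### 3.2. One Expensive Saddle Point

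For $x=(y,y')\in\mathbb R^m\times\mathbb R^m$, define

$$N(x)^2=\|x\|^2+\frac{(\mathbf 1^Ty)^2+(\mathbf 1^Ty')^2}{\rho m},\qquad Q(x)=\frac{N(x)^2}{200}-y^TWy',\qquad\ell(x)=u^Ty+u'^Ty'.$$

Let $x^*=(z,z')=(\xi,\xi')/\sqrt{\rho m}$. Call the data in (8) *regular* if $\|G\|\le3\sqrt m$, both $\|z\|^2$ and $\|z'\|^2$ lie in $[0.9,1.1]$, and

$$\frac8{\sqrt m}|y_1^TGy_2'|\le\frac{N(x_1)N(x_2)}{800}\qquad\text{for all }x_1,x_2\ge0.\tag{12}$$

Inequality (12) is where the bounds enter. The noise is large enough to conceal the spike, yet negligible on the feasible cone.

**Lemma 11.** *There is an absolute constant $\rho\le1/100$ for which the data are regular with probability tending to 1 as $m\to\infty$. For regular data, $Q(x^*)\le-1/2$, and every nonzero $x\ge0$ satisfies*

$$\nabla Q(x)^Te\le-\|x\|/400\tag{13}$$

*in one of two ways: (a) with $e=-x/\|x\|$; or (b) with $e=x^*/\|x^*\|$, where in addition $\ell(x)\ge\|x\|/10$.*

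*Proof.* A standard normal $s\times s$ matrix has norm above $2\sqrt s+t$ with probability at most $e^{-t^2/2}$ [25]. This gives the condition on $\|G\|$, and the law of large numbers gives those on $z,z'$.

Let $s=\lceil\rho m\rceil$. By a union bound, with probability tending to 1, all $s\times s$ submatrices of $G$ have norm at most $C\sqrt{s\log(em/s)}$. Sort the entries of $y\ge0$ decreasingly and split them into blocks of size $s$. Each block after the first has norm at most $s^{-1/2}$ times the sum of the preceding block. The block norms therefore sum to at most $\|y\|+\mathbf 1^Ty/\sqrt s\le\sqrt2N(x)$. The same applies to $y'$. Hence the left side of (12) is at most $C\sqrt{\rho\log(e/\rho)}\,N(x_1)N(x_2)$ with $C$ absolute, and (12) follows for small $\rho$.

For regular data we have $N(x^*)\le2.2$, $\|x^*\|\le1.5$, and $u^Tz=(1-\rho)\|z\|^2\ge0.8$. Likewise $u'^Tz'\ge0.8$. Thus

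$$Q(x^*)\le2.2^2\big(\tfrac1{200}+\tfrac1{800}\big)-0.64\le-\tfrac12.$$

If $Q(x)\ge N(x)^2/800$, then (a) follows from $\nabla Q(x)^Tx=2Q(x)$. Otherwise (12) gives

$$(u^Ty)(u'^Ty')>N(x)^2/400.$$

Each factor is at least $-\rho N(x)$, so both are positive and $\ell(x)\ge N(x)/10$. The Cauchy–Schwarz inequality for the norm $N$, together with (12), now yields

$$\nabla Q(x)^Tx^*\le\big(\tfrac1{100}+\tfrac2{800}\big)N(x)N(x^*)-0.8\,\ell(x)\le-N(x)/20.$$

This proves (b). □

Fix this $\rho$, and take $\nu$ and $T_0$ from Lemma 10 with $\theta=1/160$. From now on the data are conditioned to be regular, and all constants are absolute. Regularity gives $\|(u,u')\|\le2$, $\|W\|\le C$, and $\|\nabla^2Q\|\le L_0$ for a constant $L_0\ge1$.

Fix four $C^\infty$ functions on $\mathbb R$. The first three are nonincreasing and constant near 0.

- $\alpha$ equals 1 on $(-\infty,1/10]$ and 0 on $[1/5,\infty)$.
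- $\beta$ takes values in $[0,1]$, has derivative $-1$ on $[1/10,1/5]$, and vanishes on $[1/4,\infty)$.
- $\psi$ takes values in $[0,4]$, has derivative $-1$ on $[1/10,3]$, and vanishes on $[4,\infty)$.
- $\omega$ is convex, vanishes on $(-\infty,1]$, and has derivative 1 on $[2,\infty)$.

Define a deterministic function $E_0$, a random function $F_0$, and a *flag* $h_0$ by

$$\begin{aligned}E_0(x)&=C_2\big(N(x)^2/200+C_1\omega(\|x\|)\big),\\ F_0(x)&=-C_2\,\alpha(\|x\|/20)\,y^TWy'-V_0/2,\\ h_0(x)&=\alpha(\|x\|/20)\big(1-\alpha(2\ell(x))\big).\end{aligned}\tag{14}$$

The flag is positive only at points correlated with the hidden direction. The constants are chosen in the following order, uniformly over regular data:

- $C_1\ge1+\sup\|\nabla(\alpha(\|x\|/20)y^TWy')\|$;
- $C_2\ge16000(1+4\sup\|\nabla h_0\|)$;
- $V_0$ is so large that $-V_0\le F_0\le0$.

Put $\kappa_0=1/(2\cdot4000^2L_0^3)$. Call $x\ge0$ an *escape point* of a function $\Phi$ if one of the following holds.

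(E1) There is a unit vector $e$ with $x+e/40\ge0$ and $\nabla\Phi(x)^Te\le-1/3$.

(E2) $\phi_\Phi(x,\Delta)\ge\kappa_0\Delta^2$ for all $\Delta>0$.

If a point is an escape point when some variables are held fixed, then it is an escape point of the full function.

**Lemma 12.** *Let $0\le\lambda\le4$. Every $x\ge0$ with $h_0(x)<1$ is an escape point of $E_0+F_0-\lambda h_0$.*

*Proof.* If $\|x\|\ge2$, the slope of $E_0+F_0$ along $-x/\|x\|$ is at most $-C_2$. The choice of $C_2$ gives (E1).

Suppose that $1/40\le\|x\|<2$. Near $x$, the function $E_0+F_0$ equals $C_2(Q+C_1\omega(\|\cdot\|))$ up to a constant. Take $e$ from Lemma 11. In case (b), $h_0(x)<1$ forces $\|x\|<1$. So in both cases the term with $\omega$ has nonpositive slope. By (13), the slope of $E_0+F_0$ is at most $-C_2/16000$, and (E1) holds again.

Suppose finally that $\|x\|<1/40$. Then $h_0$ vanishes near $x$, and the function equals $C_2Q$ there up to a constant. It suffices to verify (E2) for $Q$.

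If $\|x\|\le\Delta/(10L_0)$, the feasible step $\Delta x^*/\|x^*\|$ changes $Q$ by at most $\Delta^2/10-\Delta^2/5$. Otherwise take the step $te$, with $e$ from Lemma 11 and $t=\Delta/(4000L_0^2)\le\min\{\Delta,\|x\|\}$. This step is feasible and changes $Q$ by at most

$$-t\|x\|/400+L_0t^2/2\le-L_0t^2/2=-\kappa_0\Delta^2.\qquad\square$$

### 3.3. Doubling the Number of Saddle Points

Fix an integer $k\ge1$. We construct a deterministic function $E_j$ and a random pair $(F_j,h_j)$ on $\mathbb R^{2m+2jk}$. Set

$$R_j=(3/2)^j,\qquad V_{j+1}=2V_j+9R_j,$$

so that $V_j\le(V_0+18)2^j$.

Given level $j$, write $R=R_j$. Draw, independently, two copies $(F^{(1)},h^{(1)})$ and $(F^{(2)},h^{(2)})$ of $(F_j,h_j)$, and two uniform points $w_1^*,w_2^*$ of $\{0,R/\sqrt k\}^k$. For the old variables $x$ and new variables $w_1,w_2\in\mathbb R^k$, put

$$r_i=\|w_i-w_i^*\|/R,\qquad U_i=F^{(i)}(x)-R\,\psi(r_i)\,h^{(i)}(x),$$

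and define

$$\begin{aligned}E_{j+1}&=E_j(x)+R\,\omega(\|w_1\|/R)+R\,\omega(\|w_2\|/R),\\ F_{j+1}&=(1-\alpha(r_1))\,U_1+\alpha(r_1)\,(U_2-V_j-4R)-R\,\beta(r_1),\\ h_{j+1}&=\alpha(r_2).\end{aligned}\tag{15}$$

Raising the first flag pulls $w_1$ to $w_1^*$, which replaces the first copy by the second. Raising the second flag pulls $w_2$ to $w_2^*$, which raises the new flag. Since $\alpha$ is monotone, all derivatives of $h_j$ vanish wherever $h_j$ does.

**Lemma 13.** *For all $j$, we have $-V_j\le F_j\le0$ and $E_j\ge E_j(0)=0$. The second and third derivatives of $E_j+F_j$ are bounded in norm by an absolute constant $L_*\ge1$.*

*Proof.* The range of $F_j$ follows by induction, because $-V_j-4R\le U_i\le0$. The function $E_j$ is a sum of nonnegative functions of separate blocks. Each vanishes at 0 and has uniformly bounded second and third derivatives.

For $i\le3$, the $i$th derivatives of $\alpha(r_1)$, $\beta(r_1)$, $\psi(r_1)$, $\psi(r_2)$, and $h_j$ have norm at most $CR_j^{-i}$, independently of the dimension. Let $B_i(j)$ be the supremum of the norm of the $i$th derivative of $F_j$ over all points and realizations.

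Apply Leibniz's rule to (15). The terms with $i$th derivatives of $F^{(1)}$ and $F^{(2)}$ form a convex combination. Hence, for $i=1,2,3$,

$$B_i(j+1)\le B_i(j)+C\Big(2^jR_j^{-i}+\sum_{1\le s<i}B_s(j)R_j^{s-i}\Big).$$

For $i=1$ this gives $B_1(j)\le C(4/3)^j$. The increments of $B_2$ are then at most $C(8/9)^j$, so $B_2$ is bounded. The increments of $B_3$ are then at most $C(2/3)^j$, so $B_3$ is bounded. □

**Lemma 14.** *Let $0\le\lambda\le4R_j$. Every nonnegative point at which $h_j<1$ is an escape point of $E_j+F_j-\lambda h_j$.*

*Proof.* Lemma 12 is the case $j=0$. Assume the claim at level $j$, and take $(x,w_1,w_2)\ge0$ with $h_{j+1}<1$. Then $r_2>1/10$.

If $r_i\ge1/10$, moving $w_i$ toward $w_i^*$ at unit speed is feasible for a distance of at least $1/10$. The slope of $R\omega(\|w_i\|/R)$ along this motion is zero when $\|w_i\|\le R$. Otherwise, since $\|w_i^*\|\le R$, it is at most

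$$-\omega'(\|w_i\|/R)\,\frac{\|w_i\|-R}{\|w_i\|+R}.$$

So the slope of $E_{j+1}$ is always nonpositive, and it is at most $-1/3$ when $r_i>3$.

For $i=1$, the inequalities $U_2-V_j-4R\le U_1$ and $\alpha'\le0$ show that the slope of $F_{j+1}$ is at most

$$(1-\alpha(r_1))\,\psi'(r_1)\,h^{(1)}(x)+\beta'(r_1)\le0.\tag{16}$$

There are three cases.

*Case 1: $r_1>3$ or $1/10\le r_1\le1/5$.* These estimates give (E1).

*Case 2: $1/5<r_1\le3$.* Here $\alpha(r_1)=0$. If $h^{(1)}(x)=1$, then (16) gives (E1). Otherwise hold $w_1,w_2$ fixed. The function of $x$ is $E_j+F^{(1)}-R\psi(r_1)h^{(1)}$ up to a constant, and the induction hypothesis applies.

*Case 3: $r_1<1/10$.* Here $\alpha(r_1)=1$. If $h^{(2)}(x)<1$, the induction hypothesis applies to the second copy. If $h^{(2)}(x)=1$, move $w_2$ toward $w_2^*$. The term $-\lambda h_{j+1}$ has nonpositive slope, and $F_{j+1}$ has slope $\psi'(r_2)\le0$. This slope equals $-1$ when $r_2\le3$, while for $r_2>3$ the slope of $E_{j+1}$ is at most $-1/3$. Hence (E1) holds. □

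Consider an algorithm making scalar queries to $F_j$. Let $\tau$ be the index of its first query at a point where $h_j>0$, with $\tau=\infty$ if there is none. Put $T_j=2^jT_0$ and

$$\eta_j=\sup_{\text{algorithms}}\mathbb E\big[1-\min\{\tau,T_j\}/T_j\big].$$

**Lemma 15.** *If $m$ exceeds an absolute constant, then $\eta_j\le1/40+4T_je^{-k/8}$ for all $j$.*

*Proof.* A scalar query to $F_0$ is one linear measurement of $W$, up to a known constant. A point with $h_0>0$ has $\|x\|<4$ and $\ell(x)>1/20$, which violates the conclusion of Lemma 10. For large $m$, conditioning on regularity at most doubles probabilities. Hence $\eta_0\le1/40$ for large $m$.

For the induction step, note first that for any fixed $w\in\mathbb R^k$,

$$\mathbb P\big(\|w-w_i^*\|\le R/4\big)\le e^{-k/8}.\tag{17}$$

Indeed, any two points of $\{0,R/\sqrt k\}^k$ in this ball differ in at most $k/4$ coordinates, and Hoeffding's inequality applies.

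Given an algorithm for $F_{j+1}$, consider a modified run with the same seed.

- Answer from $F^{(1)}(x)$ until the first query with $h^{(1)}(x)>0$. Call its index $\tau_1$, and answer that query from $U_1$.
- Answer later queries from (15) with $U_2$ replaced by $F^{(2)}(x)$. Let $\tau_1+\tau_2$ be the first later index with $h^{(2)}(x)>0$. Set $\tau_2=\infty$ if there is none or if $\tau_1=\infty$.

The first phase is an algorithm querying $F^{(1)}$. Now condition on the seed, the first copy, and $w_1^*$. In the second phase the queried function is a known function plus $\alpha(r_1)F^{(2)}(x)$. By Leibniz's rule, each answer then takes one scalar query to the independent function $F^{(2)}$ at $x$. Therefore

$$\mathbb E\min\{\tau_i,T_j\}\ge(1-\eta_j)T_j,\qquad i=1,2.\tag{18}$$

Call the modified run *lucky* if one of its first $\min\{\tau_1,T_{j+1}\}$ queries has $r_1\le1/4$, or one of its first $T_{j+1}$ queries has $r_2\le1/4$. The queries up to index $\tau_1$ are independent of $w_1^*$, and the whole modified run is independent of $w_2^*$. By (17), the run is lucky with probability at most $2T_{j+1}e^{-k/8}$.

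Suppose that it is not lucky. A vanishing flag has vanishing derivatives, and $\alpha,\beta$ vanish beyond $1/4$. So the true and modified runs make the same queries up to index $\min\{\tau_1+\tau_2,T_{j+1}\}$, and $h_{j+1}=0$ at all of them. Thus

$$\min\{\tau,T_{j+1}\}\ge\min\{\tau_1,T_j\}+\min\{\tau_2,T_j\}.$$

With (18), this gives $\eta_{j+1}\le\eta_j+2T_{j+1}e^{-k/8}$. Summing over the levels proves the lemma. □

*Proof of Theorem 7.* Put

$$\kappa_1=\min\{\kappa_0,\ 1/40,\ 1/(3+2L_*)\},\qquad s=2L_*\varepsilon/\kappa_1.$$

Let $d$ be the largest integer with $s^3(V_0+18)2^d\le1$. For small $\varepsilon$, we have $2^d\ge c\varepsilon^{-3}$ and $1\le d\le C\log(1/\varepsilon)$.

Take $m=\lfloor n/4\rfloor$ and $k=\lfloor n/(4d)\rfloor$, so that $2m+2dk\le n$. Let $\Phi$ be the sum of $E_d+F_d$ and of $\omega$ applied to the norm of the unused variables. Define

$$f(x)=\frac{s^3}{L_*}\,\Phi(x/s).$$

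By Lemma 13, $f$ satisfies (A1) and $\|\nabla^2f\|\le s\le C\varepsilon$. Its level sets are bounded, because $F_d$ is bounded and every block has a term with $\omega$.

Let $x\ge0$ satisfy $h_d(x/s)<1$. By Lemma 14, $x/s$ is an escape point of $\Phi$. Under (E1),

$$\phi_\Phi(x/s,\Delta)\ge\Delta/3-L_*\Delta^2/2\ge\Delta^2\qquad\text{for }0<\Delta\le\kappa_1.$$

Under either (E1) or (E2), therefore, $\phi_\Phi(x/s,\Delta)\ge\kappa_1\Delta^2$ on this range. Since $\varepsilon/s\le\kappa_1$, rescaling gives

$$\phi_f(x,\Delta)=\frac{s^3}{L_*}\phi_\Phi(x/s,\Delta/s)\ge2\varepsilon\Delta^2\qquad\text{for all }0<\Delta\le\varepsilon.$$

Every $\varepsilon$-critical point thus has $h_d(x/s)=1$.

The hypothesis on $n$ gives $n\ge C_3d^2$, with $C_3$ as large as we wish. Then $n/d\ge\max\{C_3d,\sqrt{C_3n}\}$. Since $T_d\le2^dn^2$, a large $C_3$ ensures that $4T_de^{-k/8}\le1/40$. Lemma 15 yields $\eta_d\le1/20$, and Markov's inequality gives

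$$\mathbb P(\tau\le T_d/2)\le1/10.$$

A scalar query to $f$ is a scalar query to $F_d$ plus a known quantity. Count the output as one more query. An algorithm making at most $T_d/2-1$ queries then succeeds with probability at most $1/10$. Finally,

$$T_d/2-1=2^{d-1}\lfloor\nu m^2\rfloor-1\ge c\,n^2\varepsilon^{-3}.\qquad\square$$

## 4. Conclusion

We have determined the worst-case cost of reaching an $\varepsilon$-critical point of (1a) and (1b) under (A1), for small $\varepsilon$ and $n\ge C\log^2(1/\varepsilon)$.

(i) The cost is $\Theta(n^2\varepsilon^{-3})$ function values, or $\Theta(n\varepsilon^{-3})$ gradients, for deterministic and randomized algorithms alike.

(ii) Building a fresh quadratic model at every iteration is optimal up to a constant factor. Sample reuse, random subspaces, filters, and nonmonotone rules cannot improve the worst-case order.

(iii) The lower bound concerns Definition 1, which tests all feasible directions at radii up to $\varepsilon$. It does not cover larger radii or the weaker condition of [14]. We have not optimized the constants, and the optimal order for $n<C\log^2(1/\varepsilon)$ remains open.
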